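\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathfrak{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kc}{\kappa_{\mathrm{crit}}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Cross-talk as a latch: optimal sequence capacity exponents in input-driven Hopfield networks with exponential saliency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

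\begin{abstract}
Input-driven Hopfield networks replay memories by letting a slow variable reweight their Hebbian synapses. Their theory has been developed for orthogonal memories, with cross-talk as the expected obstacle to high capacity. We show that when the saliency function is exponential, in softmax or componentwise form, cross-talk drives the retrieval mechanism. The inactive memories add up to a self-coupling that holds the state until its successor outweighs them all. We analyze the full noise-free dynamics of $N$ neurons storing a cycle of $e^{\alpha N}$ random memories, for $N$ odd, zero initial saliency, and a timescale ratio vanishing within an explicit range. For an exact cue and gain $\kappa\le2$, exponentially many memories are retrieved in order, exactly up to a global sign, if $\alpha<\kappa-\log\cosh\kappa$. Above this load no transition occurs. For suitable gains, corrupted cues are tolerated up to the Shannon limit, and an exact cue yields $e^{\ell N}$ memories, $\ell\le\alpha$, whenever $\alpha+\ell<\log2$. No system that stores only consecutive pairs of memories succeeds when $\alpha+\ell>\log 2$. The optimal exponent for a complete cycle is therefore $\frac12\log2$.
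\end{abstract}

\section{Introduction}

The usefulness of an associative memory depends on how many patterns it can hold. For static retrieval, exponential interactions raise this number from the linear scale of the Hopfield network~\citep{Hop84} to $e^{\alpha N}$ for $N$ neurons~\citep{Dem17,Ram21}, and the thresholds can be computed through the random energy model~\citep{LM24,Der81}. Sequential retrieval in continuous time is more demanding. The network must hold each memory, release it, and reach the right successor, with no external clock. It must do so exponentially many times while its slow variables carry traces of earlier states.

Delayed asymmetric couplings are the classical way to produce such transitions~\citep{Kle86,SK86}. For dense networks with synchronous updates, sequence capacity has been studied by Gaussian signal-to-noise estimates~\citep{Cha23} and generating functionals~\citep{MSM26}. The continuous-time network of~\citep{Kar25} comes with an exponential capacity estimate, derived for a single transition that is assumed to be instantaneous. Long cycles in pairwise networks are constructed rigorously in~\citep{Kum26}, but they consist of designed states. Another approach modulates the strength of each stored pattern~\citep{HSX23}. It includes the input-driven plasticity (IDP) model~\citep{Bet25} and its sequential extension~\citep{BBZ26,Bet26}. Betteti, Martin, Pedersen, Zampieri and Baggio~\citep{Bet26} derive escape times and critical gains for this extension, for orthogonal memories in the singular limit, and observe retrieval numerically with many more memories than neurons. They leave open the capacity, the timescale ratios that permit transitions without noise, and the use of softmax nonlinearities.

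In this paper we determine the optimal capacity exponents of the sequential IDP network with exponential saliency. The mechanism differs from that of~\citep{Bet26}, where a memory persists because its own saliency is large. Here the retrieved memory needs no saliency. It is held by the combined self-coupling of all the others, and the size of this background sets the escape time. We prove three results, for a cycle of $e^{\alpha N}$ random memories, $N$ odd, and the timescale ratios of Section~\ref{sec:model}. First, for an exact cue and every gain $\kappa\le2$, the load $\alpha=\kappa-\log\cosh\kappa$ separates exponentially long retrieval from permanent freezing. With a suitable gain the cue may be corrupted up to the Shannon limit. Second, for gains in an interval above the critical one, an exact cue yields $e^{\ell N}$ memories whenever $\ell\le\alpha$ and $\alpha+\ell<\log2$, and no memory of consecutive pairs can go beyond this region. Third, in the regime of the first result and for an exact cue, the limiting escape times increase to the solution of an explicit scalar equation. The retrieval statements concern the full differential equations, with no noise and no adiabatic approximation.

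Two ingredients have precedents. A heavily overloaded Hebbian matrix with its diagonal retained is close to a multiple of the identity~\citep{FLR17}, which makes it of little use as a static memory~\citep{RST17}. Softmax gains on Hebbian outer products, with the normalization used below, appear in a convergent network in~\citep{VA26}. We show that the first effect, combined with the second and with slow feedback, sustains sequences of optimal exponential length.

\section{The sequential IDP Hopfield model at exponential load}\label{sec:model}

\paragraph{The model.}
Let $\xi^1,\dots,\xi^P\in\{\pm1\}^N$ be the memories, with indices modulo $P$, and $M=N^{-1/2}[\xi^1,\dots,\xi^P]$. The network of~\citep{Bet26} is
\begin{equation}\label{eq:model}
\begin{cases}
\varepsilon\dot x=-x+M\diag(\Phi(z))M^\top\Psi(x), & x\in\mathbb R^N,\\
\dot z=-z+\frac{\kappa}{\sqrt N}AM^\top\Psi(x), & z\in\mathbb R^P.
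\end{cases}
\end{equation}
Here $\Psi_i(x)=\psi(x_i)$ is the activation, $\Phi$ the saliency function, $\kappa>0$ the gain and $\varepsilon$ the timescale ratio. We take the cyclic transition graph, so $A_{\mu+1,\mu}=1$ and all other entries of $A$ vanish. The following assumptions hold throughout. The parameters $\alpha,\kappa,m$ and the function $\psi$ are fixed as $N\to\infty$.

\begin{assumption}[Memories and cue]
$N$ is odd, $P=\lceil e^{\alpha N}\rceil$ with $\alpha>0$, and the memories are independent and uniform on $\{\pm1\}^N$. The initial condition is $z(0)=0$ and $x(0)=\hat\xi$. The cue $\hat\xi$ is obtained from $\xi^1$ by flipping a deterministic set of entries, and $N^{-1}\hat\xi^\top\xi^1\to m\in(0,1]$. It is \emph{exact} if $\hat\xi=\xi^1$.
\end{assumption}

\begin{assumption}[Activation]
$\psi$ is odd, non-decreasing and Lipschitz, $\psi(1)>0$, and $1-C/u\le\psi(u)\le1$ for $u>0$.
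\end{assumption}

\begin{assumption}[Saliency and timescales]
We have $\varepsilon\ge N^{-2}$, and one of the following holds:
\begin{align*}
&\text{\emph{(softmax)}} && \Phi_\mu(z)=\frac{P\cosh(Nz_\mu)}{\sum_{\nu}\cosh(Nz_\nu)}, && \varepsilon\log N\to0;\\
&\text{\emph{(componentwise)}} && \Phi_\mu(z)=\cosh(Nz_\mu), && \varepsilon\le 1/(4\kappa N).
\end{align*}
\end{assumption}

The activations Tanh, SmoothF and HardTanh of~\citep{BBZ26,Bet26} all qualify. Both saliency functions give the classical Hebbian matrix at $z=0$. The componentwise one is even, non-negative and increasing in $|z_\mu|$, as in Section~2 of~\citep{Bet26}. Since $N$ is odd, two sign vectors are never orthogonal.

\paragraph{Retrieval.}
Because $\Phi$ is even, the network does not distinguish a memory from its opposite.

\begin{definition}[Output and regular retrieval]
The \emph{output} of the network is the chronological list of the values, up to a global sign, that $\sign x(t)$ takes on maximal intervals of length at least $N^{-3}$. The network \emph{retrieves $L$ memories} if its output begins with $\hat\xi,\xi^2,\dots,\xi^L$. The retrieval is \emph{regular} if there are times $N^{-4}=t_0<t_1<\dots<t_L$ such that
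\[
\|\Psi(x(t))-\zeta^k\|_\infty\le e^{-cN}\qquad\text{for }t\in[t_{k-1},\,t_k-N^{-4}],
\]
where $\zeta^1=\hat\xi$ and $\zeta^k=\pm\xi^k$ for $k\ge2$, and the \emph{escape times} $T_k=t_k-t_{k-1}$ lie in a compact subset of $(0,\infty)$ independent of $N$ and $k$.
\end{definition}

Here and below, $c,C>0$ are constants independent of $N$. An event is \emph{overwhelming} if its probability is at least $1-e^{-cN}$ for all large odd $N$. We write $\err$ for any scalar, vector or matrix with entries uniformly $O(e^{-cN})$, and $\ip ab=N^{-1}a^\top b$.

\paragraph{The activity trace.}
Define $s$ by $\dot s=-s+\kappa\Psi(x)$, $s(0)=0$. Then $s\in Q:=[-\kappa,\kappa]^N$ and $z_{\mu+1}=\ip{\xi^\mu}{s}$. The weight that memory $\mu$ passes to its successor, divided by the expected total weight, is
\[
r_\mu(s)=\frac{\cosh(s^\top\xi^\mu)}{P\prod_i\cosh s_i}.
\]
Put $\Gamma=N^{-1}\sum_\mu\Phi_\mu(z)\ge P/N$ and $y=x/\Gamma$. The fast equation becomes
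\begin{equation}\label{eq:y}
\varepsilon\dot y=-\lambda(t)\,y+B(s)\Psi(\Gamma y),\qquad
B(s)=\frac{\sum_\mu r_\mu(s)\,\xi^{\mu+1}(\xi^{\mu+1})^\top}{\sum_\mu r_\mu(s)},
\end{equation}
with $\lambda=1+\varepsilon\dot\Gamma/\Gamma$. For the softmax saliency $\lambda=1$. For the componentwise one $|\dot\Gamma/\Gamma|\le N\|\dot z\|_\infty\le2\kappa N$. In both cases $\lambda\in[\frac12,\frac32]$. The entries of $B$ are at most $1$ in absolute value, so $\|y\|_\infty\le2N$ at all times.

\section{Cross-talk: the latch of sequential retrieval}\label{sec:latch}

The behavior of the weights is described by two functions, both increasing from $0$ to $\log 2$ on $[0,\infty)$:
\[
G(u)=u-\log\cosh u,\qquad J(u)=u\tanh u-\log\cosh u.
\]
For $s\in Q$ let $\Lambda(s)=N^{-1}\sum_i\log\cosh s_i$ and $\cJ(s)=N^{-1}\sum_iJ(s_i)$. For a sign vector $\omega$ let
\[
d_\omega(s)=\ip\omega s-\Lambda(s)-\alpha=\frac1N\sum_iG(\omega_is_i)-\alpha,\qquad D_\mu(s)=\max\{d_{\xi^\mu}(s),d_{-\xi^\mu}(s)\}.
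\]
Then $\frac14e^{ND_\mu}\le r_\mu\le e^{ND_\mu}$. Thus memory $\mu$ is negligible when $D_\mu<0$ and outweighs the expected total when $D_\mu>0$. The functions $\Lambda,\cJ,D_\mu$ are $2$-Lipschitz for $\|\cdot\|_\infty$.

\paragraph{The background is a self-coupling.}
The condition $\cJ(s)<\alpha$ describes the high-temperature phase of a random energy model, in which the total weight is shared by exponentially many memories. Each weight depends on $\xi^\mu$ but multiplies the outer product of the independent vector $\xi^{\mu+1}$. The off-diagonal entries therefore cancel, while the diagonal ones add up.

\begin{lemma}[Latch]\label{lem:latch}
For every margin $h>0$ the following event is overwhelming. For all $s\in Q$ and all $\nu$ such that $\cJ(s)\le\alpha-h$ and $D_\mu(s)\le-h$ for every $\mu\ne\nu$,
\begin{equation}\label{eq:latch}
B(s)=(1-p)\,\Id+p\,\xi^{\nu+1}(\xi^{\nu+1})^\top+\err,\qquad p=\frac{r_\nu(s)}{1+r_\nu(s)}.
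\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:latch}. The estimate is uniform in $s$, so it applies along the trajectory even though the trajectory depends on all the memories.

\paragraph{Fixation and transitions.}
While the network holds a sign vector $\zeta$, the trace follows the segment
\begin{equation}\label{eq:segment}
\bar s(\tau)=\kappa\zeta+e^{-\tau}(s_0-\kappa\zeta)
\end{equation}
from its current value $s_0$. If $\zeta=\pm\xi^\nu$, there are three regimes.
\begin{itemize}
\item[(i)] \textbf{Hand-over.} Memory $\nu-1$ still has weight, and its contribution reinforces $\zeta$.
\item[(ii)] \textbf{Latch.} Every $D_\mu$ is negative and $B\approx\Id$. Each neuron keeps its sign.
\item[(iii)] \textbf{Escape.} $D_\nu$ crosses zero. The latch is released, and the non-zero overlap of $\zeta$ with $\xi^{\nu+1}$ pulls the state to $\pm\xi^{\nu+1}$.
\end{itemize}
The delicate point is that neurons which begin to flip also turn the trace away from $\xi^\nu$. This can restore the latch, and might leave the network in a mixed state. The next proposition shows that the flip is always completed first.

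\begin{definition}[Admissible stage]
Let $h\in(0,1)$. A triple $(s_0,\zeta,\nu)$ is \emph{$h$-admissible with exit time} $T\in[3h,1/h]$ if the segment~\eqref{eq:segment} satisfies the following for $\tau\in[0,T+h]$.
\begin{itemize}
\item[(A1)] $\cJ(\bar s)\le\alpha-h$, and $D_\mu(\bar s)\le-h$ for $\mu\notin\{\nu-1,\nu\}$.
\item[(A2)] $D_{\nu-1}(\bar s)\le-h$ for $\tau\ge T-2h$. If $\zeta\ne\pm\xi^\nu$, this holds for all $\tau$.
\item[(A3)] For one $\omega\in\{\pm\xi^\nu\}$: $d_\omega(\bar s(T))=0$, $\frac{d}{d\tau}d_\omega(\bar s)\ge h$, and $d_{-\omega}(\bar s)\le-h$.
\end{itemize}
\end{definition}

Let $\eta=N^{-6}$. We say that the network \emph{holds} $\zeta$ if $\zeta_iy_i\ge\eta$ for all $i$. Since $\Gamma\eta$ is exponentially large, this implies $\Psi(x)=\zeta+\err$.

\begin{proposition}[Exact switching]\label{prop:switch}
Fix $h\in(0,1)$, let $N$ be large, and assume the event of Lemma~\ref{lem:latch} with margin $h^2/2$. Suppose that the network holds $\zeta$ at time $t$, and that $(s(t),\zeta,\nu)$ is $h$-admissible with exit time $T$. Then there is a time $t'$ such that the network holds $\zeta$ on $[t,t'-N^{-4}]$, holds
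\[
\zeta^+=\sign(\zeta^\top\xi^{\nu+1})\,\xi^{\nu+1}
\]
at time $t'$, and
\[
|t'-t-T|+\|s(t')-\bar s(T)\|_\infty\le C\bigl(\varepsilon+N^{-1}\log N\bigr).
\]
The constant $C$ and the required size of $N$ do not depend on the stage.
\end{proposition}

The proof is in Appendix~\ref{app:switch}.

\section{Slow saliency dynamics: thresholds and capacity}\label{sec:slow}

Sequential retrieval now amounts to showing that each stage leaves the trace in a position from which the next stage is admissible. We state the results here and prove them in Appendices~\ref{app:threshold} and~\ref{app:region}.

\paragraph{Retrieval and freezing.}
For $\alpha<\log2$, the equation $G(\kappa)=\alpha$ has the solution
\[
\kc(\alpha)=-\tfrac12\log\bigl(2e^{-\alpha}-1\bigr).
\]
For $m\in(0,1]$ let $I(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)$, with $I(1)=\log 2$. Note that $I(\tanh u)=J(u)$.

\begin{theorem}[Retrieval and freezing]\label{thm:threshold}
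\leavevmode
\begin{itemize}
\item[(a)] Suppose that some $\rho\in(0,\kappa]$ satisfies
\begin{equation}\label{eq:cond}
\rho\tanh\rho<\alpha+\log\cosh\rho<\min\Bigl\{m\rho,\ \frac{2\kappa\rho^2}{\kappa^2+\rho^2}\Bigr\}.
\end{equation}
Then there is $\ell>0$ such that, with overwhelming probability, the network regularly retrieves $\lfloor e^{\ell N}\rfloor$ memories.
\item[(b)] If $\alpha>\max\{J(\kappa),\,m\kappa-\log\cosh\kappa\}$, then with overwhelming probability $\sign x(t)=\hat\xi$ for all $t\ge0$.
\end{itemize}
\end{theorem}

The two parts meet in the following cases.

\begin{corollary}[Sharp thresholds]\label{cor:sharp}
\leavevmode
\begin{itemize}
\item[(i)] Let the cue be exact and $\kappa\le2$. Part (a) applies if $\alpha<G(\kappa)$, and part (b) applies if $\alpha>G(\kappa)$.
\item[(ii)] Let $\kappa$ be arbitrary and $\alpha>J(\kappa)$. Part (a) applies if $m>(\alpha+\log\cosh\kappa)/\kappa$, and part (b) applies if the reverse strict inequality holds.
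\item[(iii)] If $\alpha<I(m)$, part (a) applies for an open interval of gains.
\end{itemize}
\end{corollary}

For $m<1$, $I(m)$ is the Shannon capacity of the channel that flips a fraction $(1-m)/2$ of the bits~\citep{Sha48}. Above this load, exponentially many memories are closer to the cue than $\xi^1$ is.

\paragraph{Load versus length.}
Over longer sequences, consecutive memories can be strongly correlated and near-duplicates appear. The network tolerates both, up to the point where the sequence cannot be recovered from its stored pairs.

\begin{theorem}[Capacity region]\label{thm:region}
Let the cue be exact, $0<\ell\le\alpha$ and $L=\lfloor e^{\ell N}\rfloor$.
\begin{itemize}
\item[(a)] Suppose $\alpha+\ell<\log2$, and choose $q<1$ with $I(q)>\alpha+\ell$. If
\begin{equation}\label{eq:window}
0<G(\kappa)-\alpha<\tfrac1{10}\,\kappa(1-q)(1-\tanh\kappa),
\end{equation}
then with overwhelming probability the network regularly retrieves $L$ memories. If $\ell=\alpha$, regular retrieval continues around the cycle forever.
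\item[(b)] Suppose $\alpha+\ell>\log2$. Any function of $\xi^1$ and the multiset $\{(\xi^\mu,\xi^{\mu+1})\}_{\mu=1}^P$ returns $\xi^1,\dots,\xi^L$, even up to signs, with probability tending to zero.
\end{itemize}
\end{theorem}

Condition~\eqref{eq:window} holds on an interval of gains with left endpoint $\kc(\alpha)$, and this interval does not depend on $N$. The output of~\eqref{eq:model} with $z(0)=0$ is a function of the kind described in (b), whatever the gain, the timescale ratio and the componentwise saliency function. The same is true for the softmax saliency and for any other network whose dynamics are built from consecutive pairs. Taking $\ell=\alpha$ shows that the optimal exponent for a complete cycle is $\frac12\log2$.

\section{Analytical illustration: escape times}\label{sec:times}

With orthogonal memories, the transitions of~\citep{Bet26} are governed by a scalar map. At exponential load the background depends on the whole trace, so the map acts on probability laws. Let $\sigma_0,\sigma_1,\dots$ be independent uniform signs, and let $\alpha<G(\kappa)$. Starting from $Y_0=0$, define $X_k\in(0,1)$ and $Y_k$ by
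\begin{equation}\label{eq:map}
Y_k=\kappa(1-X_k)\sigma_k+X_kY_{k-1},\qquad \kappa(1-X_k)=\alpha+\E\log\cosh Y_k.
\end{equation}

\begin{theorem}[Escape times]\label{thm:times}
The recursion~\eqref{eq:map} has a unique solution. The times $\tau_k=-\log X_k$ are non-decreasing, start at $\tau_1=-\log(1-\kc/\kappa)$, and converge to $\tau_\infty=-\log X_\infty$. Here $X_\infty$ is the largest solution in $(0,1)$ of
\begin{equation}\label{eq:fixed}
\kappa(1-X)=\alpha+\E\log\cosh\Bigl(\kappa(1-X)\sum_{j\ge0}X^j\sigma_j\Bigr).
\end{equation}
If the cue is exact and~\eqref{eq:cond} holds, then $T_k\to\tau_k$ in probability for each fixed $k$.
\end{theorem}

The proof is in Appendix~\ref{app:times}. As an example, take $\kappa=2$. The load threshold is $G(2)\simeq0.675$, which is about $97\%$ of $\log2$. The escape times diverge as $\alpha$ approaches it.

At small load, the sum in~\eqref{eq:fixed}, including its prefactor, has variance $\kappa^2(1-X)/(1+X)$. Expanding $\log\cosh$ gives, for $\kappa<4$,
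\[
\tau_\infty=\frac{4\alpha}{\kappa(4-\kappa)}+O(\alpha^2),\qquad \lim_k\E J(Y_k)=\frac{\kappa}{4-\kappa}\,\alpha+O(\alpha^2).
\]
The first formula shows that the escape time is proportional to the exponent of the number of stored memories. The second explains the value $2$ in Corollary~\ref{cor:sharp}. For $2<\kappa<4$ and small $\alpha$, the recursion leaves the region $\cJ<\alpha$ in which the latch exists.

\section{Limitations and future research}

First, we place the softmax in the saliency layer. The case $\Psi=\mathrm{softmax}$ raised in~\citep{Bet26} is not treated. Second, like other exponential memories, the network stores $NP$ bits, and capacity is measured against the number $N$ of feature neurons. The saliency function becomes steeper as $N$ grows, and the neurons operate in saturation. The diagonal of the synaptic matrix is essential to the argument. Third, we have no result for gains $\kappa>2$ when the load is small. The expansion above suggests that retrieval can then fail because too \emph{few} memories are stored. Fourth, the optimal length is proved only for the gains in~\eqref{eq:window}, and the exponent $\ell$ in Theorem~\ref{thm:threshold} is not optimized. Finally, we assume that $N$ is odd and the graph is a cycle. For even $N$, consecutive memories can be exactly orthogonal, and the corresponding transitions would need a separate analysis.

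\newpage
\appendix
\noindent\textbf{\Large Appendix}

\section{Cross-talk: building the latch}\label{app:latch}

We begin with a moment bound for a fixed trace.

\begin{lemma}\label{lem:moment}
Let $h>0$, $\theta=h/\kappa^2$ and $h'=\theta h/(4(1+\theta))$. Let $s\in Q$ be deterministic with $\cJ(s)\le\alpha-h$. Then, for every $\mu$,
\[
P\,\E\, r_\mu(s)^{1+\theta}\le e^{-\theta hN/2},\qquad
P\,\Pr\bigl(D_\mu(s)>-h'\bigr)\le4^{1+\theta}e^{-\theta hN/4}.
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $(\cosh a)^{1+\theta}\le\cosh((1+\theta)a)$. Also $\E\cosh(s^\top\xi^\mu)=e^{N\Lambda(s)}$. Hence
\[
\frac1N\log\bigl(P\,\E\, r_\mu^{1+\theta}\bigr)\le-\theta\alpha+\Lambda((1+\theta)s)-(1+\theta)\Lambda(s).
\]
Since $(\log\cosh)''\le1$, the right-hand side is at most $-\theta\alpha+\theta\cJ(s)+\theta^2\kappa^2/2\le-\theta h/2$. The second bound follows from Markov's inequality and $r_\mu\ge\frac14e^{ND_\mu}$.
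\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:latch}]
Let $b=e^{-hN/4}$ and $Q_h=\{s\in Q:\cJ(s)\le\alpha-h\}$, and set
\[
S(s)=\sum_\mu\min\{r_\mu(s),b\}\,\xi^{\mu+1}(\xi^{\mu+1})^\top .
\]
Fix $s\in Q_h$. The off-diagonal entries of $S(s)$ have mean zero, because $\xi^{\mu+1}$ is independent of $\xi^\mu$. We have $\sum_\mu\E r_\mu=1$ and $(r-b)_+\le r^{1+\theta}b^{-\theta}$. By Lemma~\ref{lem:moment}, the diagonal entries therefore have mean in $[1-e^{-\theta hN/4},1]$.

Split the indices into three classes, none containing two neighbors on the cycle. Within a class the summands are independent. Their entries are bounded by $b$, and the variances of any given entry sum to at most $b$. By Bernstein's inequality, each entry of $S(s)$ is within $3b^{1/3}$ of its mean, except with probability at most $6\exp(-b^{-1/3}/4)$.

This probability is doubly exponentially small. We can therefore take a union bound over all entries and over an $e^{-N}$-net of $Q_h$ in the $\ell^1$ norm, which has $e^{O(N^2)}$ points. The function $\log r_\mu$ is $2$-Lipschitz in this norm. Moving to the nearest net point thus changes each truncated weight by a factor $1+O(e^{-N})$, and at net points these weights sum to at most $2$. With overwhelming probability, it follows that $S(s)=\Id+\err$ uniformly on $Q_h$.

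If $D_\mu(s)\le-h$ for all $\mu\ne\nu$, only $r_\nu$ can be affected by the truncation. Hence
\[
\sum_\mu r_\mu\,\xi^{\mu+1}(\xi^{\mu+1})^\top=\Id+r_\nu\,\xi^{\nu+1}(\xi^{\nu+1})^\top+\err .
\]
Any diagonal entry gives $\sum_\mu r_\mu=1+r_\nu+\err$, and dividing yields~\eqref{eq:latch}.
\end{proof}

\section{Transitions: completing the flip}\label{app:switch}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
Shift time so that the stage starts at $0$. As long as the network holds $\zeta$, we have $\Psi(x)=\zeta+\err$ and $s=\bar s+\err$. By (A3), $D_\nu(\bar s)\le-h^2$ on $[0,T-h]$. So, while $\zeta$ is held, \eqref{eq:latch} applies with index $\nu-1$ on $[0,T-h]$ and with index $\nu$ on $[T-2h,T+h]$.

\emph{Step 1: fixation.} On $[0,T-h]$, either $\zeta=\pm\xi^\nu$ or $p=\err$. In both cases $w_i=\zeta_iy_i$ satisfies
\[
\varepsilon\dot w_i=-\lambda w_i+(1-p)+pN+\err .
\]
The right-hand side is positive at $w_i=\eta$, so $\zeta$ is held up to time $T-h$. On $[T-2h,T-h]$ we have $p=\err$. Let $a$ solve $\varepsilon\dot a=-\lambda a+1$ with $a(T-2h)=1$, so that $a\in[\frac23,2]$. Since $\varepsilon\log N\to0$, at time $T-h$
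\[
|w_i-a|\le(2N+1)e^{-h/(2\varepsilon)}+\err\le\eta/2 .
\]

\emph{Step 2: reaching the threshold.} Let $H=\zeta^\top\zeta^+\in[1,N]$, $v_i=\zeta_i^+y_i$ and $\cI_\pm=\{i:\zeta_i^+=\pm\zeta_i\}$. Then $|\cI_+|-|\cI_-|=H$. On $[T-h,T+h]$ define
\[
\bar r(t)=\frac{e^{\alpha N}}{2P}\,e^{Nd_\omega(\bar s(t))},\qquad \bar p=\frac{\bar r}{1+\bar r},\qquad F=(H+1)\bar p-1 .
\]
By (A3), $\bar r(T)\in[\frac14,\frac12]$ and $\frac d{dt}\log\bar r\ge hN$. Also by (A3), $p=\bar p+\err$ while $\zeta$ is held. During that time
\[
\varepsilon\dot v_i=-\lambda v_i\pm(1-\bar p)+\bar pH+\err\qquad(i\in\cI_\pm).
\]
On $\cI_+$ the forcing is at least $1+\err$, so $v_i\ge\frac12$. On $\cI_-$ it equals $F+\err$. Let $v$ solve
\[
\varepsilon\dot v=-\lambda v+F,\qquad v(T-h)=-a(T-h).
\]
Then $|v_i-v|<\eta$ for $i\in\cI_-$. Consequently $\zeta$ is held until the first time $t_*$ at which $v=-2\eta$.

For $t\le T-\log(2N+2)/(hN)$ we have $F\le-\frac12$, which keeps $v\le-\frac13$. For $t\ge T+\log(12)/(hN)$ we have $\bar p\ge\frac34$, so $F\ge\frac12$, and $\varepsilon\dot v\ge\frac12$ as long as $v<0$. Since $v\ge-2$ throughout, $t_*$ exists and
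\[
|t_*-T|\le C(\varepsilon+N^{-1}\log N).
\]

\emph{Step 3: the forcing at the threshold.} We claim that $F_*:=F(t_*)\ge c_1/N$, with $c_1=h/500$. We may assume $F_*<\frac12$. Then $\bar p<\frac34$ on $[T-h,t_*]$, so $\frac d{dt}\log\bar p\ge hN/4$ there, and
\[
1+F(t_*-\tau)\le(1+F_*)e^{-hN\tau/4}.
\]
From $\dot v(t_*)\ge0$ we get $F_*\ge-3\eta$. Hence $F(t_*-\tau)\le F_*$ for $\tau\geq0$, and $F(t_*-\tau)\le F_*-h/(10N)$ for $\tau\ge\varepsilon\ge N^{-2}$. Since $v(T-h)<0$, variation of constants gives
\[
-2\eta=v(t_*)\le\int_0^{t_*-T+h}k(\tau)F(t_*-\tau)\,d\tau,\qquad
e^{-3\tau/(2\varepsilon)}\le\varepsilon k(\tau)\le e^{-\tau/(2\varepsilon)} .
\]
The kernel has total mass at most $2$, and mass at least $e^{-3}$ on $[\varepsilon,2\varepsilon]$. Therefore
\[
-2\eta\le2\max\{F_*,0\}-\frac{e^{-3}h}{10N},
\]
which proves the claim for large $N$.

\emph{Step 4: crossing.} Let $t'=t_*+N^{-4}$. On $[t_*,t']$ the trace moves by at most $2\kappa N^{-4}$. So~\eqref{eq:latch} still applies with index $\nu$, and $p=\bar p(t_*)+O(N^{-3})$. By~\eqref{eq:y}, $|\dot v_i|\le4N/\varepsilon\le4N^3$, so $v_i\ge\frac14$ on $\cI_+$ throughout this interval. Using only $|\psi|\le1$ on $\cI_-$, we obtain $(\zeta^+)^\top\Psi(x)\ge H+\err$. For $i\in\cI_-$ it follows that
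\[
\varepsilon\dot v_i\ge-\lambda v_i-(1-p)+pH+\err\ge-\lambda v_i+F_*-O(N^{-2}).
\]
This is at least $c_1/(2N)$ whenever $v_i\le\eta$. Starting from $v_i(t_*)\ge-3\eta$, the variable $v_i$ reaches $\eta$ within time $8\eta N\varepsilon/c_1<N^{-4}$, and stays at or above $\eta$. So $\zeta^+$ is held at $t'$. The bound on $s(t')$ follows from $\|\dot s\|_\infty\le2\kappa$.
\end{proof}

\paragraph{Initialization.}
On $[0,N^{-4}]$ we have $\|s\|_\infty\le\kappa N^{-4}$. Lemma~\ref{lem:latch} with margin $\alpha/2$ then gives $B=\Id+\err$, so $\varepsilon\dot x=-x+\Gamma(\Psi(x)+\err)$. Since $\Gamma\psi(1)\to\infty$, the inequalities $\hat\xi_ix_i\ge1$ persist. Hence
\[
\varepsilon\,\hat\xi_i\dot y_i\ge-\lambda\hat\xi_iy_i+\psi(1)/2 .
\]
With overwhelming probability, the network therefore holds $\hat\xi$ at time $t_0=N^{-4}$, and $\sign x=\hat\xi$ on $[0,t_0]$.

\section{Slow saliency dynamics: staying in the latch}\label{app:threshold}

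\subsection{Proof of Theorem~\ref{thm:threshold}(a)}

\paragraph{Constants.}
The inequalities in~\eqref{eq:cond} are strict, so we may assume $\rho<\kappa$. Put
\[
\beta=\alpha+\log\cosh\rho,\qquad U=\frac{2\kappa\rho^2}{\kappa^2+\rho^2},\qquad f(u)=u^2+(1-u/\kappa)^2\rho^2 .
\]
Then $\alpha<\beta<U<\kappa$. The function $f$ is strictly convex, with $f(0)=f(U)=\rho^2$. Let $h_0=(\alpha-J(\rho))/2>0$, and let $h_1=h'/2$, where $h'$ is given by Lemma~\ref{lem:moment} for the margin $h_0$. Set
\[
T_{\min}=-\log\Bigl(1-\frac{\alpha}{2\kappa}\Bigr),\qquad h_2=\min\bigl\{h_1/2,\ (1-e^{-T_{\min}})h_0\bigr\}.
\]
We choose a small admissibility constant $h$, then $\delta\ll h$, then an integer $K\geq1$ with $\kappa e^{-KT_{\min}}\le\delta/2$, and finally $\ell$. Constants implicit in $O(\delta)$ do not depend on $K$ or on the stage.

Both $\log\cosh\sqrt u$ and $J(\sqrt u)$ are increasing and concave in $u$. Their derivatives are $\tanh(\sqrt u)/(2\sqrt u)$ and $1/(2\cosh^2\sqrt u)$. By Jensen's inequality,
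\begin{equation}\label{eq:jensen}
\Lambda(s)\le\log\cosh\sqrt{\ip ss},\qquad \cJ(s)\le J\bigl(\sqrt{\ip ss}\bigr).
\end{equation}

\paragraph{The good event.}
Write $\tilde\xi^1=\hat\xi$, and $\tilde\xi^k=\xi^k$ for $k\ge2$. Define
\[
\mathcal W_n=\{k:\max(1,n-K)\le k\le n\},\qquad
\cS_n=\Bigl\{\sum_{k\in\mathcal W_n}a_k\tilde\xi^k:\ \sum_k|a_k|\le\kappa\Bigr\}.
\]
With $L=\lfloor e^{\ell N}\rfloor$, we require the following for all $n\le L$ and $s\in\cS_n$.
\begin{itemize}
\item[(E1)] The quantities $\ip{\xi^{n+1}}{s}$, $\ip{\xi^{n+1}}{\tanh s}$ and $\ip{\xi^{n+1}}{\xi^\mu}$, $\mu\in\mathcal W_n$, are at most $\delta$ in absolute value.
\item[(E2)] If $\cJ(s)\le\alpha-\frac32h_0$, then $D_\mu(s)\le-h_1$ for all $\mu\notin\mathcal W_n$.
\end{itemize}
Every $\xi^\mu$ with $\mu\notin\mathcal W_n$ is independent of the vectors that define $\cS_n$. Condition on those vectors. Apply Hoeffding's inequality for (E1), and Lemma~\ref{lem:moment} for (E2), on a sufficiently fine net of coefficients $(a_k)$ whose size does not depend on $N$. The Lipschitz bounds extend the estimates from the net to $\cS_n$. For each $n$, the failure probability is at most $Ce^{-cN}$. For small $\ell\in(0,\alpha)$, the good event is therefore overwhelming. We work on this event and on those of Appendix~\ref{app:switch}.

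\paragraph{The invariant.}
We prove by induction that the first $n$ stages are regular with escape times at least $T_{\min}$, that the network holds $\zeta^{n+1}=\pm\xi^{n+1}$ at $t_n$, and that $s_n=s(t_n)$ satisfies
\begin{equation}\label{eq:inv}
\ip{s_n}{s_n}\le\rho^2,\qquad D_n(s_n)\le\delta,\qquad D_\mu(s_n)\le-h_2\quad(\mu\ne n).
\end{equation}
Along each segment~\eqref{eq:segment} we write $X=e^{-\tau}$ and $u=\kappa(1-X)$.

In the first stage $\bar s=u\hat\xi+o(1)$, and
\[
d_{\xi^1}(\bar s)=mu-\log\cosh u-\alpha+o(1),\qquad
\frac d{d\tau}d_{\xi^1}(\bar s)=(\kappa-u)(m-\tanh u)+o(1).
\]
By~\eqref{eq:cond}, $m>\tanh\rho$. So the derivative is bounded below by a positive constant for $u\le\rho$, and the function is positive at $u=\rho$. Its zero lies at a value $u\ge\alpha-o(1)$ that is smaller than $\rho$ by a fixed amount. For $u\le\rho$ we also have $\cJ(\bar s)\le\alpha-2h_0+o(1)$ and $d_{-\xi^1}(\bar s)\le-\alpha+o(1)$. By (E2), $D_\mu(\bar s)\le-h_1+o(1)$ for $\mu\ne1$. The stage is thus $h$-admissible, and Proposition~\ref{prop:switch} gives the claim for $n=1$.

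\paragraph{The induction step.}
Consider stage $n+1\le L$, with $\zeta=\zeta^{n+1}$ and $\bar s=u\zeta+Xs_n$. We have
\[
s_n=\kappa\int_0^{t_n}e^{-(t_n-t)}\Psi(x(t))\,dt .
\]
By the choice of $K$, it follows that $s_n$ is within $\delta$ of $\cS_n$, and $\bar s$ is within $\delta$ of $\cS_{n+1}$, in the sup norm. By (E1), $\ip\zeta{s_n}$ and $\ip\zeta{\tanh s_n}$ are $O(\delta)$. Hence
\[
\ip\zeta{\bar s}=u+O(\delta),\qquad \ip{\bar s}{\bar s}\le f(u)+O(\delta).
\]
For $u\in[0,U]$ we have $f(u)\le\rho^2$, so~\eqref{eq:jensen} gives
\[
\cJ(\bar s)\le\alpha-2h_0+O(\delta),\qquad u-\beta-O(\delta)\le d_\zeta(\bar s)\le u-\alpha+O(\delta).
\]
On the same range $d_{-\zeta}(\bar s)\le-\alpha+O(\delta)$, and
\begin{equation}\label{eq:mono}
\frac d{d\tau}d_\zeta(\bar s)=\frac1N\sum_i\bigl(1-\tanh(\zeta_i\bar s_i)\bigr)(\kappa-\zeta_i\bar s_i)\ge(1-\tanh\kappa)\bigl(\kappa-\ip\zeta{\bar s}\bigr).
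\end{equation}
The last expression is bounded below by a positive constant, because $U<\kappa$. So $d_\zeta(\bar s)$ has a unique zero $T$, and $u(T)\in[\frac34\alpha,\frac12(\beta+U)]$. For small $h$ we have $u(T+h)\le U$ and $T-2h\ge T_{\min}$. This verifies (A3).

It remains to bound the other memories. If $\mu\notin\mathcal W_{n+1}$, then (E2) gives $D_\mu(\bar s)\le-h_1+O(\delta)$. Let now $\mu\in\mathcal W_{n+1}$ with $\mu\le n$. By convexity of $\Lambda$,
\[
\Lambda(\bar s)\ge\Lambda(s_n)+(1-X)\ip{\tanh s_n}{\kappa\zeta-s_n}
=X\Lambda(s_n)-(1-X)\cJ(s_n)+O(\delta).
\]
By (E1), $|\ip{\xi^\mu}{\bar s}|\le X|\ip{\xi^\mu}{s_n}|+O(\delta)$. Combining these with $\cJ(s_n)\le J(\rho)=\alpha-2h_0$ gives
\begin{equation}\label{eq:forget}
D_\mu(\bar s)\le X\,D_\mu(s_n)-2(1-X)h_0+O(\delta).
\end{equation}
For $\mu<n$ the right-hand side is at most $-h_2+O(\delta)$ for all $\tau$. For every such $\mu\le n$ it is at most $-2h_2+O(\delta)$ once $\tau\ge T_{\min}$. This verifies (A1) and (A2).

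Proposition~\ref{prop:switch} now gives the next transition, with $s_{n+1}=\bar s(T)+o(1)$. The maximum of $f$ on $[\frac34\alpha,\frac12(\beta+U)]$ is strictly less than $\rho^2$. Moreover $D_{n+1}(\bar s(T))=0$, and $D_\mu(\bar s(T))\le-2h_2+O(\delta)$ for all $\mu\ne n+1$. For small $\delta$, \eqref{eq:inv} is therefore restored, so errors do not accumulate from stage to stage. By (E1), consecutive vectors $\zeta^k$ differ even up to sign. This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}(b)}

The maximum of $mu-\log\cosh u$ on $[0,\kappa]$ equals $m\kappa-\log\cosh\kappa$ if $m\ge\tanh\kappa$. Otherwise it equals $I(m)<J(\kappa)$. In both cases it is less than $\alpha$. So $D_1$ is bounded above by a negative constant on the segment $\{u\hat\xi:0\le u\le\kappa\}$.

We have $\cJ\le J(\kappa)<\alpha$ on all of $Q$. Applying Lemma~\ref{lem:moment} on a finite grid of values of $u$ shows that, with overwhelming probability, all other $D_\mu$ are also bounded above by a negative constant on this segment.

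As long as $\hat\xi$ is held, the trace stays within $O(N^{-4})$ of the segment, uniformly in time. Lemma~\ref{lem:latch} then gives
\[
\varepsilon\,\hat\xi_i\dot y_i=-\lambda\hat\xi_iy_i+1+\err ,
\]
which is positive at $\hat\xi_iy_i=\eta$. So $\hat\xi$ is held forever. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

(i) Write $U(\rho)=2\kappa\rho^2/(\kappa^2+\rho^2)$, and note that $U(\rho)\le\rho$. The function
\[
\frac{\rho\coth\rho-1}{\rho^2}=\sum_{k\ge1}\frac2{\rho^2+k^2\pi^2}
\]
is decreasing, and it exceeds $\frac14$ at $\rho=2$. For $0<\rho\le\kappa\le2$ we therefore have
\[
\rho\coth\rho>1+\frac{\rho^2}4\ge\frac\kappa2+\frac{\rho^2}{2\kappa},
\]
which is equivalent to $\rho\tanh\rho<U(\rho)$. The function $U(\rho)-\log\cosh\rho$ equals $0$ at $\rho=0$ and $G(\kappa)$ at $\rho=\kappa$. If $\alpha<G(\kappa)$, let $\rho_0\in(0,\kappa)$ be the last point at which it equals $\alpha$. Then $J(\rho_0)<\alpha$, so any $\rho$ slightly larger than $\rho_0$ satisfies~\eqref{eq:cond}. If $\alpha>G(\kappa)$, part (b) applies because $G(\kappa)>J(\kappa)$.

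(ii) Take $\rho=\kappa$ in~\eqref{eq:cond}. The statement about part (b) is immediate.

(iii) Let $J(\kappa_0)=\alpha$. Since $\alpha<I(m)$, we have $\tanh\kappa_0<m$, and thus $m\kappa_0-\log\cosh\kappa_0>\alpha$. So (ii) applies to every $\kappa$ slightly smaller than $\kappa_0$. \qed

\section{The capacity region: both sides of the boundary}\label{app:region}

\subsection{Proof of Theorem~\ref{thm:region}(a)}

By Chernoff's bound, $\Pr(|\ip{\xi^\nu}{\xi^\mu}|>q)\le2e^{-NI(q)}$ for $\mu\ne\nu$. So with overwhelming probability
\begin{equation}\label{eq:coh}
|\ip{\xi^\nu}{\xi^\mu}|\le q\qquad\text{for all }\nu\le L\text{ and }\mu\ne\nu .
\end{equation}
If $\ell=\alpha$, then $L\ge P-1$ and this covers all pairs. Given~\eqref{eq:coh} and the events of Appendix~\ref{app:switch}, the rest of the argument is deterministic.

Write $|a|_1=N^{-1}\sum_i|a_i|$, and set
\[
\Delta=G(\kappa)-\alpha,\qquad g=1-\tanh\kappa,\qquad R=2\Delta/g,\qquad R_0=\kappa(1-q).
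\]
Condition~\eqref{eq:window} says that $0<5R<R_0$. It also gives $\alpha-J(\kappa)=\kappa g-\Delta>0$, so $\cJ$ is bounded away from $\alpha$ on all of $Q$. Since $g\le G'\le2$ on $[-\kappa,\kappa]$, every sign vector $\omega$ satisfies
\begin{equation}\label{eq:ball}
\Delta-2|s-\kappa\omega|_1\le d_\omega(s)\le\Delta-g|s-\kappa\omega|_1 .
\end{equation}
In particular, $d_\omega(s)\le-\Delta$ whenever $|s-\kappa\omega|_1\ge R$.

Put $\zeta^0=0$. We show by induction that at time $t_{n-1}$ the network holds $\zeta^n=\pm\xi^n$ and
\[
|s(t_{n-1})-\kappa\zeta^{n-1}|_1\le R .
\]
For $n=1$ this follows from the initialization. In stage $n$, with $X=e^{-\tau}$, the segment $\bar s$ is within distance $R$ of
\[
\hat s=\kappa(1-X)\zeta^n+\kappa X\zeta^{n-1},
\]
and $|\kappa\zeta^n-\kappa\zeta^{n-1}|_1\ge R_0$.

\emph{Other memories.} At each time, one sign vector $\zeta^*\in\{\zeta^{n-1},\zeta^n\}$ satisfies $\zeta_i^*\hat s_i\ge0$ for all $i$. Let $\omega=\pm\xi^\mu$ be different from $\zeta^{n-1}$ and $\zeta^n$. By~\eqref{eq:coh}, $\omega$ disagrees with $\zeta^*$ in at least a fraction $(1-q)/2$ of the entries. In each of them $|\hat s_i-\kappa\omega_i|\ge\kappa$. So $|\bar s-\kappa\omega|_1\ge R_0/2-R>R$, and $d_\omega(\bar s)\le-\Delta$ for all $\tau$.

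\emph{The previous memory.} For $n\ge2$ and $\tau\ge\log2$, we have $|\bar s-\kappa\zeta^{n-1}|_1\ge(1-X)R_0-R>R$. Hence $d_{\zeta^{n-1}}(\bar s)\le-\Delta$.

\emph{The current memory.} Write $d=d_{\zeta^n}(\bar s)$. We have $X(R_0-R)\le|\bar s-\kappa\zeta^n|_1\le2\kappa X$. By~\eqref{eq:ball}, $d\le-\Delta$ for $\tau\le\log4$, and $d\ge0$ for $\tau\ge\log(4\kappa/\Delta)$. By~\eqref{eq:mono} and~\eqref{eq:ball},
\[
4\kappa\ \ge\ \frac{d}{d\tau}d_{\zeta^n}(\bar s)\ \ge\ g\,|\bar s-\kappa\zeta^n|_1\ \ge\ \frac g2(\Delta-d).
\]
So $d$ has a unique zero $T\in[\log4,\log(4\kappa/\Delta)]$. For small $h$, its derivative is at least $g\Delta/4$ on $[0,T+h]$.

The stage is therefore $h$-admissible, with $h$ independent of $N$ and $n$. By~\eqref{eq:ball}, $|\bar s(T)-\kappa\zeta^n|_1\le R/2$. Proposition~\ref{prop:switch} then closes the induction. It continues as long as~\eqref{eq:coh} covers the current memory, which for $\ell=\alpha$ is forever. \qed

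\subsection{Proof of Theorem~\ref{thm:region}(b)}

We use the transposition of Ukkonen~\citep{Ukk92}, which underlies the reconstruction threshold for sequencing by hybridization~\citep{DFS94}. Fix an integer $K$, and choose disjoint intervals $\mathcal R_1<\dots<\mathcal R_K$ in $[1,L/2]$, each containing $\Theta(L)$ integers.

A \emph{mark of type $j$} is a quadruple $a<b<a'<b'\le P$ with $a\in\mathcal R_j$. There are $n_j=\Theta(LP^3)$ such marks. A mark is \emph{valid} for the sequence $\xi=(\xi^1,\dots,\xi^P)$ if $\xi^a=\xi^{a'}$ and $\xi^b=\xi^{b'}$. Exchanging the blocks $(a,b]$ and $(a',b']$ then preserves $\xi^1$ and the multiset of consecutive pairs. Carrying the mark along, to $(a,\,a+b'-a',\,a+b'-b,\,b')$, makes this exchange an involution on the set of sequences with a valid mark of type $j$.

Let $Z_j$ count the valid marks of type $j$, so that $\E Z_j=n_j4^{-N}$. Suppose two distinct marks share neither of their pairs $\{a,a'\}$ and $\{b,b'\}$. Then their four equality constraints form a forest, so their validity events are independent. If they share one pair, both are valid with probability $8^{-N}$, and each mark shares a pair with at most $4P^2$ others. Using $L\le P$ and $\alpha+\ell>\log2$,
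\[
\frac{\operatorname{Var}Z_j}{(\E Z_j)^2}\le\frac{4^N}{n_j}+\frac{4P^2\,2^N}{n_j}
=O\Bigl(\frac{4^N}{(LP)^2}+\frac{2^N}{LP}\Bigr)\longrightarrow0 .
\]

Sample $\xi$. For each $j$, choose a valid mark of type $j$ uniformly and apply the exchange, obtaining a sequence $\xi_{(j)}$. If there is no valid mark, set $\xi_{(j)}=\xi$. By the variance bound, the joint law of $\xi$ and the mark is within $o(1)$, in total variation, of the uniform law on validly marked sequences. The involution preserves that law. So the law of $\xi_{(j)}$ is within $o(1)$ of the law of $\xi$.

Under the uniform law on validly marked sequences, the mark itself is uniform. Given the mark, $\xi^{a+1}=\pm\xi^{a'+1}$ has probability $2^{1-N}$ unless $(b,b')=(a+1,a'+1)$, and such marks form a vanishing fraction. With probability $1-o(1)$, the sequence $\xi_{(j)}$ therefore agrees with $\xi$ up to an index $a\in\mathcal R_j$, and differs from it, even up to sign, at $a+1\le L$.

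On this event the $K+1$ sequences $\xi,\xi_{(1)},\dots,\xi_{(K)}$ have the same first element and the same multiset of pairs, but pairwise different prefixes of length $L$. A function of these data is correct for at most one of them. Its success probability is thus at most $(1+o(1))/(K+1)$, and $K$ is arbitrary. \qed

\section{Escape times: the limiting recursion}\label{app:times}

\begin{proof}[Proof of Theorem~\ref{thm:times}]
For a random variable $Y$ with $|Y|\le\kappa$ and an independent uniform sign $\sigma$, put
\[
\mathcal T_XY=\kappa(1-X)\sigma+XY,\qquad
e(X,Y)=\kappa(1-X)-\alpha-\E\log\cosh\mathcal T_XY .
\]
Then $e(X,Y)=\E\, G(\kappa(1-X)+X\sigma Y)-\alpha$, which is strictly decreasing in $X$. It is negative at $X=1$. It is also at least $G(\kappa(1-2X))-\alpha$, which is positive for small $X$. So $e(\cdot,Y)$ has a unique root, bounded away from $0$ uniformly in $Y$. This proves that~\eqref{eq:map} is well defined. For $Y=0$ the root satisfies $\kappa(1-X)=\kc$.

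Write $Y\cx Y'$ if $\E\varphi(Y)\le\E\varphi(Y')$ for every convex $\varphi$. The map $\mathcal T_X$ preserves this order. Since $\log\cosh$ is convex, the root of $e(\cdot,Y)$ is non-increasing with respect to it.

Clearly $Y_0\cx Y_1$. Suppose $Y_{k-1}\cx Y_k$, so that $X_{k+1}\le X_k$. For convex $\varphi$, the function $X\mapsto\E\varphi(\mathcal T_XY_{k-1})$ is convex, and its value at $X_k$ is at least its value at $1$. Its value at $X_{k+1}$ is therefore at least its value at $X_k$. Hence
\[
Y_k\cx\mathcal T_{X_{k+1}}Y_{k-1}\cx\mathcal T_{X_{k+1}}Y_k=Y_{k+1}.
\]
By induction, $X_k$ decreases to some $X_\infty\in(0,1)$. Unrolling~\eqref{eq:map} shows that $Y_k$ converges in law to $\kappa(1-X_\infty)\sum_jX_\infty^j\sigma_j$. So $X_\infty$ solves~\eqref{eq:fixed}.

Let $X^*$ be any solution of~\eqref{eq:fixed}, and $Y^*=\kappa(1-X^*)\sum_j(X^*)^j\sigma_j$. Then $\mathcal T_{X^*}Y^*$ has the law of $Y^*$, and $Y_0\cx Y^*$. If $Y_k\cx Y^*$, then $X_{k+1}\in[X^*,1]$. The convex function $X\mapsto\E\varphi(\mathcal T_XY^*)$ equals $\E\varphi(Y^*)$ at both ends of this interval. So $Y_{k+1}\cx\mathcal T_{X_{k+1}}Y^*\cx Y^*$. By induction $X_\infty\ge X^*$.

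Finally, assume that the cue is exact and~\eqref{eq:cond} holds. For fixed $k$, the empirical law of $(\xi_i^1,\dots,\xi_i^k)$, $1\le i\le N$, converges in probability to the uniform law on $\{\pm1\}^k$. This limit is unchanged when $\xi^j$ is replaced by $\zeta^j=\pm\xi^j$. Suppose $T_j\to\tau_j$ for all $j<k$. The integral formula for $s(t_{k-1})$ then shows that, in stage $k$,
\[
d_{\zeta^k}(\bar s(\tau))\longrightarrow e(e^{-\tau},Y_{k-1})
\]
in probability, uniformly in $\tau$. The limit is strictly increasing in $\tau$ and vanishes at $\tau_k$. So the exit time converges to $\tau_k$, and by Proposition~\ref{prop:switch} so does $T_k$.
\end{proof}

\end{document}
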